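# Tracking controllability on colliding targets for parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a 1D parabolic equation with analytic coefficients and two boundary controls, and we prescribe its solution at two moving points that are allowed to meet. The trajectories are analytic and distinct at the initial and final times. The signals are Gevrey of order $s\in(1,2)$ and flat at $t=0$. Each collision has a Péclet number $P$: for the heat equation, this is the relative speed of the targets times their distance to the farther endpoint. We prove that the signals exactly trackable by smooth controls form a subspace of finite codimension, to which a collision of multiplicity $m$ contributes exactly $m+2\lfloor P/2\pi\rfloor$. Hence the obvious matching conditions suffice if and only if every collision has $P<2\pi$. If the largest $P$ exceeds $2\pi$, tracking a generic matching signal with error $\varepsilon$ costs $\varepsilon^{-(P/2\pi-1)+o(1)}$.

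**Key words:** cost of control, moving targets, parabolic equation, Stokes phenomenon, tracking controllability

**AMS subject classification:** 34M40, 35K10, 35Q93, 93B03, 93B05.

**Abbreviated title:** Tracking colliding targets

## 1 Introduction

Given $L,T>0$, we consider the control system

$$
\begin{cases}
y_t-a(t,x)\partial_{xx}y+b(t,x)\partial_xy+c(t,x)y=0&\text{in }(0,T)\times(0,L),\\
y(\cdot,0)=v_0,\quad y(\cdot,L)=v_L&\text{on }(0,T),\\
y(0,\cdot)=0&\text{on }(0,L),
\end{cases}\tag{1.1}
$$

where $a>0$, $b$ and $c$ are real analytic on $[0,T]\times[0,L]$. For two analytic trajectories $h_1,h_2:[0,T]\to(0,L)$ and a signal $w=(w_1,w_2)$, we look for controls such that

$$
y(t,h_1(t))=w_1(t),\qquad y(t,h_2(t))=w_2(t),\qquad t\in[0,T].\tag{1.2}
$$

Apraiz, Bárcena-Petisco and Muñoz-Matute [ABM26] proved that (1.2) can be achieved approximately when $h_1<h_2$. We ask what happens when the targets collide.

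Throughout, we assume $h_1(0)\ne h_2(0)$ and $h_1(T)\ne h_2(T)$. The *collisions* are the finitely many zeros $t_k$ of $h_1-h_2$. We denote their multiplicities by $m_k$ and set $x_k=h_1(t_k)$. Since $y$ is smooth in the interior, (1.2) forces the matching conditions

$$
w_1^{(l)}(t_k)=w_2^{(l)}(t_k),\qquad 0\le l<m_k.\tag{1.3}
$$

Whether there are other conditions depends on the speed of the collision, measured by the *Péclet number*

$$
P_k=\frac{|h_1'(t_k)-h_2'(t_k)|}{\sqrt{a(t_k,x_k)}}\,\max\left\{\int_0^{x_k}\frac{dx}{\sqrt{a(t_k,x)}},\ \int_{x_k}^L\frac{dx}{\sqrt{a(t_k,x)}}\right\}.
$$

We work with signals that are Gevrey of order $s\in(1,2)$ and flat at $t=0$. Theorem 5.1 shows that those exactly trackable by smooth controls form a subspace of codimension

$$
\sum_k\left(m_k+2\left\lfloor\frac{P_k}{2\pi}\right\rfloor\right).\tag{1.4}
$$

There is therefore a sharp speed limit: (1.3) is sufficient if and only if $P_k<2\pi$ for every $k$. Theorem 5.2 gives the exponent of the cost of approximate tracking for each signal in this class that satisfies (1.3). Above the speed limit, the generic exponent is $\max_kP_k/2\pi-1$.

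The constant $2\pi$ can be seen in the heat equation with $h_1=x_*$ and $h_2=x_*+V(t_*-t)$, $V>0$. For $d_n=2\pi n/V$, the Appell transform [Wid75] provides the solutions

$$
\frac1{\sqrt{t_*-t}}\exp\left(\frac{(x-x_*)^2-d_n^2}{4(t_*-t)}\right)\sin\left(\frac{d_n(x-x_*)}{2(t_*-t)}\right),\qquad t<t_*,
$$

which vanish on both targets. As $t\uparrow t_*$, they tend to zero for $|x-x_*|<d_n$ and are unbounded for $|x-x_*|\ge d_n$. Thus $\lfloor P/2\pi\rfloor$ of these modes are unbounded at the farther endpoint. We will see that each of them imposes one complex condition on the signal, which accounts for the factor $2$ in (1.4).

Exact tracking of Gevrey signals at a boundary point of the heat equation was obtained in [LMR00] by the flatness method. Approximate tracking and its cost were studied in [BZ25]. The trackable boundary outputs of the 1D heat equation were characterized in [DL25], and the outputs on the degeneracy line of Grushin equations in [LW26]. In these four works the observation set is fixed. Section 3 adapts the Fourier viewpoint of [DL25] to time-dependent coefficients. Moving interior targets were introduced in [ABM26], where they stay apart and the tracking is approximate. We know of no earlier result on colliding targets.

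Parabolic problems in domains that close at a point are a classical subject; see [Kon66]. Here we need to know how far the solution continues *outside* such a domain. For that purpose we borrow two tools from the theory of irregular singular points: the Cauchy–Heine transform [Bal00] and Levinson's asymptotic integration [CL55]. A related Stokes phenomenon, for the heat equation with meromorphic initial data, is described in [MP16].

Section 2 fixes the notation and a normal form. Section 3 deals with the Cauchy data on one target, and Section 4 with the solution between the targets. The main theorems are proved in Section 5, and Section 6 lists open problems.

## 2 Preliminaries and notation

We use the following conventions.

- We fix $s\in(1,2)$. A function is Gevrey of order $s$ if $|\varphi^{(l)}|\le C^{l+1}l!^s$ on compact sets. A *cut-off* is a real, compactly supported function of this class.
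- We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$ and $\rho(\omega)=\sqrt{|\omega|/2}$. For $r,j\ge0$,
$$\|f\|_{r,j}=\sup_\omega\,(1+|\omega|)^je^{r\rho(\omega)}|\hat f(\omega)|,\qquad\|f\|_r=\|f\|_{r,0}.$$
- A function of $\omega$ is *negligible* if it is $O(e^{-r\rho(\omega)})$ at infinity for every $r$.

A compactly supported function $\varphi$ of Gevrey order less than $2$ has negligible Fourier transform. Since $\rho$ is subadditive, it follows that

$$
\|\varphi f\|_{r,j}\le C\|f\|_{r,j},\tag{2.1}
$$

with $C$ independent of $f$ and uniform for bounded $r$.

**Definition 2.1.** A *signal* is the restriction to $[0,T]$ of a pair of real Gevrey functions of order $s$ on $\mathbb R$ that vanish for $t\le0$. The signals form a real vector space $\mathcal W$. Those satisfying (1.3) are called *compatible* and form the subspace $\mathcal W_c$. A signal is *trackable* if (1.2) holds for some $v_0,v_L\in C^\infty([0,T])$ that are flat at $t=0$.

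**Remark 2.2.** For such controls, $y$ is smooth on $[0,T]\times[0,L]$ and flat at $t=0$. For $L^2$ controls the same holds on $[0,T]\times(0,L)$. On compact subsets of this set, every $C^p$ norm of $y$ is bounded by a constant times the $L^2$ norm of the controls.

We extend the coefficients and trajectories analytically to slightly larger sets, without creating collisions. This lets us work on an open time interval $I_0\supset[0,T]$.

Given $t_*\in[0,T]$, let $e\in\{0,L\}$ maximize $|D(t_*)|$, where $D(t)=\int_{h_1(t)}^ea(t,x)^{-1/2}dx$. In the variables

$$
\tilde t=\int_0^tD(t')^{-2}dt',\qquad\tilde x=\frac1{D(t)}\int_{h_1(t)}^xa(t,x')^{-1/2}dx',
$$

the equation reads $y_{\tilde t}=y_{\tilde x\tilde x}+\beta y_{\tilde x}+\gamma y$, with $\beta,\gamma$ analytic. Setting $u=y\exp(\frac12\int_0^{\tilde x}\beta)$ and dropping the tildes, we obtain

$$
u_t=u_{xx}+q(t,x)u,\qquad -d(t)<x<1,\tag{2.2}
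$$

with $q$ analytic and $0<d(t_*)\le1$. We call this the *normal form at $t_*$*.

The targets become $x=0$ and $x=g(t)$, where $g$ is analytic and has a zero of order $m_k$ at the $k$-th collision. If $t_*=t_k$, then

$$
|g'(t_k)|=P_k.
$$

The transformation preserves $\mathcal W$, $\mathcal W_c$ and, up to constants, all $L^2$ and $C^p$ norms. We keep the names $w,T,t_k,I_0$ for the transformed objects. From now on, $C$ and $c$ denote positive constants.

We will often use Holmgren's theorem [Hör83, Thm. 8.6.5] in the following form. If a solution of (2.2) has zero Cauchy data on $I\times\{0\}$, with $I$ open, then it vanishes on all horizontal segments of its domain that start there.

## 3 The Cauchy data on one target

The next two lemmas relate the Fourier decay of the Cauchy data to the width of the region where the solution exists.

**Lemma 3.1** (Sideways continuation). *Let $I$ be a compact interval, let $-r<x_-<0<x_+<r$, and let $q$ be analytic near $I\times[x_-,x_+]$. If $\|f_0\|_r+\|f_1\|_r<\infty$, then $u_t=u_{xx}+qu$ has a smooth solution on this rectangle with $u(\cdot,0)=f_0$ and $u_x(\cdot,0)=f_1$. Moreover,*
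$$\sup|u|\le C(\|f_0\|_r+\|f_1\|_r).$$

*Proof.* Multiply $q$ by a cut-off equal to $1$ on $I$. With $\kappa=\sqrt{i\omega}$, we solve

$$
\hat u(\omega,x)=\cosh(\kappa x)\hat f_0+\frac{\sinh\kappa x}{\kappa}\hat f_1-\int_0^x\frac{\sinh\kappa(x-x')}\kappa\,\widehat{qu}(\omega,x')\,dx'.
$$

We have $|\cosh\kappa x|\le e^{|x|\rho}$ and $|\kappa^{-1}\sinh\kappa x|\le|x|e^{|x|\rho}$. By (2.1), the $l$-th term of the Neumann series has $\|\cdot\|_{r-|x|}$ norm at most $C^{l+1}(\|f_0\|_r+\|f_1\|_r)/l!$. Since $r-|x|$ is bounded below, the sum is smooth in $t$. The equation then gives smoothness in $x$. ∎

**Lemma 3.2** (Necessary decay). *Let $0<r\le1$ and $j\ge0$. Let $\phi$ be Gevrey of order $s$ and zero for $t\le0$, and let $\chi$ be a cut-off supported in $(0,T)$. There are $C,p$ such that every solution $u\in C^\infty([0,T]\times[0,r])$ of (2.2) that is flat at $t=0$ satisfies*

$$
\big|\widehat{\chi u_x(\cdot,0)}(\omega)\big|\le C\big(1+\|u(\cdot,r)\|_{C^p}\big)\frac{e^{-r\rho(\omega)}}{(1+|\omega|)^j}+C\|u(\cdot,0)-\phi\|_{C^p}.
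$$

*Proof.* Consider the solution on $(0,r)$ with zero initial value and boundary values $u(\cdot,0)-\phi$ and $0$. By parabolic regularity, its $x$-derivative is bounded by the last term. After subtracting it, we may assume $u(\cdot,0)=\phi$.

Take a cut-off $\chi_1$, supported in $I_0\cap\{t<T\}$, that equals $1$ on an interval $[0,T']\supset\operatorname{supp}\chi$. Replace $q$ by $\chi_1q$. For $\lambda\ge1$, put

$$
\phi_0=e^{-\lambda t}\chi_1\phi,\qquad\phi_r=e^{-\lambda t}\chi_1u(\cdot,r),\qquad\kappa=\sqrt{\lambda+i\omega}.
$$

Let $G$ be the Dirichlet Green kernel of $\kappa^2-\partial_x^2$ on $(0,r)$. Since $\operatorname{Re}\kappa\ge\max(\sqrt\lambda,\rho)$, we have $|G(x,x')|\le C\lambda^{-1/2}e^{-|x-x'|\rho}$. By (2.1), for large $\lambda$ the equation

$$
\hat U(\omega,x)=\frac{\sinh\kappa(r-x)}{\sinh\kappa r}\hat\phi_0+\frac{\sinh\kappa x}{\sinh\kappa r}\hat\phi_r+\int_0^rG(x,x')\widehat{qU}(\omega,x')\,dx'
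$$

is solved by contraction in the norm $\sup_x\|U(\cdot,x)\|_{r-x,j+4}$. The norm of $U$ is at most $C(1+\|u(\cdot,r)\|_{C^p})$. Differentiating the formula at $x=0$ gives the same bound for $\|U_x(\cdot,0)\|_{r,j}$.

On $(-\infty,T']\times[0,r]$, both $U$ and $e^{-\lambda t}u$, extended by zero, are bounded classical solutions of $U_t=U_{xx}+(q-\lambda)U$. They have the same boundary values, so for $\lambda>\sup|q|$ they coincide by the maximum principle. We conclude by applying (2.1) with $\varphi=e^{\lambda t}\chi$. ∎

## 4 The solution between the targets

### 4.1 An equation with a singular point

Let $\Sigma$ be the closed region between the trajectories. The *inner solution* of $w$ is the continuous function on $\Sigma$ that solves the equation in the interior, vanishes for $t\le0$ and equals $w_i$ on the $i$-th trajectory. The maximum principle shows that there is at most one. In a normal form, its *flux* is $f=u_x(\cdot,0)$, defined away from the collisions.

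**Lemma 4.1.** *Every smooth pair $w$ that is flat at $t=0$ and satisfies (1.3) has an inner solution. There are $C,p$ independent of $w$ such that $\sup|f|\le C\|w\|_{C^p}$.*

*Proof.* The function $\tilde w=(w_2-w_1)/g$ is smooth. Put $\xi=x/g(t)$ and $H=g\,e^{-gg'\xi^2/4}$. A direct computation gives

$$
(\partial_t-\partial_x^2-q)\big(HZ(t,\xi)\big)=g^{-2}H\,\big(g^2Z_t-Z_{\xi\xi}-BZ\big),\tag{4.1}
$$

where

$$
B=-\tfrac32gg'+g^2Q,\qquad Q=q(t,g\xi)+\tfrac14gg''\xi^2.
$$

Thus $u=w_1+x\tilde w+HZ^0$ solves the equation with the required boundary values if $Z^0$ vanishes at $\xi=0,1$ and

$$
g^2Z^0_t-Z^0_{\xi\xi}-BZ^0=F^0:=-g\,e^{gg'\xi^2/4}\big[(\partial_t-q)(w_1+x\tilde w)\big]_{x=g\xi}.
$$

Write $Z^0=\Lambda+Z$, where $\Lambda$ is the cubic polynomial in $\xi$ with $\Lambda=0$ and $\Lambda_{\xi\xi}=-F^0$ at $\xi=0,1$. Then

$$
g^2Z'+AZ=BZ+F,\qquad A=-\partial_\xi^2,\tag{4.2}
$$

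and $F=F^0+\Lambda_{\xi\xi}-g^2\Lambda_t+B\Lambda$ vanishes at $\xi=0,1$.

We study (4.2) in the complex space $X=H^2(0,1)\cap H^1_0(0,1)$, with norm $\|Z\|=\|Z_{\xi\xi}\|_{L^2}$. There $A$ is self-adjoint, with eigenvalues $\lambda_n=\pi^2n^2$ and orthonormal eigenvectors $e_n$. The functional $\ell Z=Z_\xi(0)$ is bounded, and $\ell e_n\neq0$. The multiplication operators $B(t)$ and $Q(t)$ are bounded and holomorphic in $t$, and $B(t_k)=0$.

If $\theta$ is a primitive of $g^{-2}$, Duhamel's formula reads

$$
Z(t)=e^{-(\theta(t)-\theta(t_0))A}Z(t_0)+\int_{t_0}^te^{-(\theta(t)-\theta(t'))A}(BZ+F)(t')\,d\theta(t').\tag{4.3}
$$

The integral is bounded by $\pi^{-2}\sup\|BZ+F\|$, and $\|B\|\le1$ near a collision. Hence solutions remain bounded as $t\uparrow t_k$. To the right of $t_k$ we have $\theta(t_k^+)=-\infty$, and there is exactly one bounded solution. It is obtained by contraction from (4.3), with $t_0=t_k$ and without the first term.

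Starting from $Z=0$, we thus obtain a solution with $\sup\|Z\|\le C\sup\|F\|\le C\|w\|_{C^p}$. The function $u$ is continuous at the collisions because $H$ vanishes there. Finally,

$$
f=\tilde w+\Lambda_\xi(\cdot,0)+\ell Z,\tag{4.4}
$$

which gives the estimate. ∎

If $w\in\mathcal W_c$, Taylor's formula with integral remainder shows that $\tilde w$ is Gevrey of order $s$. So are $\Lambda$ and the $X$-valued function $F$.

### 4.2 The flux near a collision

In this subsection and the next, we shift time so that the collision under study is at $t=0$. All cut-offs are supported in $I_0$.

**Proposition 4.2** (Expansion of the flux). *Let $w\in\mathcal W_c$ have flux $f$.*

1. *Away from the collisions, $f$ is Gevrey of order $1+s/2<2$.*

*Now let $\chi$ be a cut-off equal to $1$ near the $k$-th collision, with no other collision in its support, and use the normal form at that collision.*

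2. *If $m_k\ge2$, then $\widehat{\chi f}$ is negligible.*
3. *If $m_k=1$, put $r_n=2\pi n/P_k$. There are functions $I_n$, independent of $w$, with*
$$|I_n(\omega)|\sim C_n\omega^{\gamma_n}e^{-r_n\rho(\omega)}\quad(\omega\to+\infty),\qquad C_n>0,\ \gamma_n\in\mathbb R,\tag{4.5}$$
*and real-linear maps $S_{k,n}:\mathcal W_c\to\mathbb C$, independent of $\chi$, such that for all $N\ge0$ and $r<r_{N+1}$,*
$$\widehat{\chi f}(\omega)=\sum_{n=1}^NS_{k,n}(w)I_n(\omega)+O(e^{-r\rho(\omega)})\qquad(\omega\to+\infty).\tag{4.6}$$

Since $f$ is real, negative frequencies are obtained by conjugation.

*Proof.* **Step 1. Reduction to analytic sources.** We cut off $F$ outside $I_0$, make it periodic and expand it in a Fourier series $F=\sum_{j\in\mathbb Z}F_j$. Put $\delta_j=\delta_0(1+|j|)^{-1/2}$, with $\delta_0$ small depending on $\chi$ and $N$. Since $1/s>1/2$,

$$
\|F_j(t)\|\le\mu_j:=Ce^{-c|j|^{1/s}}\qquad\text{for }|\operatorname{Im}t|\le10\delta_j,
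$$

and

$$
\sum_j\mu_je^{M/\delta_j}<\infty\qquad\text{for every }M.\tag{4.7}
$$

We also have $\sum_j\mu_j\delta_j^{-l}\le C^{l+1}l!^{s/2}$. Cauchy's inequalities therefore give the following principle.

> **(G)** If functions $\varphi_j$ are holomorphic and $O(\mu_j)$ on all discs of radius $c\delta_j$ centred on an interval, then $\sum_j\varphi_j$ is Gevrey of order $1+s/2$ on that interval.

Let $Z_j$ be the bounded solution of (4.2) with source $F_j$ that vanishes at the left end of $I_0$. Then $Z=\sum_jZ_j$, and $\|Z_j\|\le C\mu_j$ on $I_0$.

**Step 2. Complex times.** Call a path *admissible* if $\operatorname{Re}d\theta\ge|d\theta|/3$ along it. On such a path, the integral in (4.3) is bounded by

$$
\min\Big(\frac3{\pi^2},\int|d\theta|\Big)\sup\|BZ+F\|.
$$

Consider a sector whose segments from the vertex $t_0$ are admissible. If $\|B\|\le1$ there, or if $\int|d\theta|$ is small, then (4.3) is a contraction on bounded holomorphic functions. It yields a holomorphic solution bounded by $C(\|Z(t_0)\|+\sup\|F\|)$. When $F=0$ and $\|B\|\le1$, Gronwall's lemma also gives

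$$
\|Z(t)\|\le\|Z(t_0)\|\exp\Big(-2\int_{t_0}^t|d\theta|\Big).\tag{4.8}
$$

Let $\tau$ be real and at distance at least $\delta_j/4$ from the collisions. For a small fixed $\eta$, take $t_0=\tau-\eta\delta_j$ and the sector

$$
|\arg(t-t_0)|<\pi/4,\qquad|t-t_0|<2\eta\delta_j.
$$

On it $g^2/g(\tau)^2$ is close to $1$, so its segments are admissible. Near the collisions $\|B\|\le1$, and elsewhere $\int|d\theta|$ is small. Hence $Z_j$ is holomorphic and $O(\mu_j)$ on a disc of radius $c\delta_j$ about $\tau$. Item 1 follows from (G) and (4.4).

**Step 3. Solutions in sectors around the collision.** Write $m=m_k$ and $g=g_0t^m(1+O(t))$. Put

$$
\nu=2m-1,\qquad z=-\frac1{\nu g_0^2t^\nu},\qquad\text{so that}\quad d\theta=(1+O(t))\,dz.
$$

Define $R_j$ by requiring $|z|=5R_j$ when $|t|=\delta_j$. Then $|z|\ge R_j$ implies $|t|\le5\delta_j$.

The $2\nu$ rays $\Gamma$ on which $\arg z=\pm\pi/4$ divide the disc $|t|\le\delta_j$ into $\nu$ *narrow* sectors, where $|\arg z|\le\pi/4$, and $\nu$ *wide* ones. Since $\nu$ is odd, the negative axis bisects a narrow sector and the positive axis bisects a wide one. On each sector we construct a solution with source $F_j$, using the corresponding branch of $t(z)$.

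- The image of a narrow sector lies in $\{|\arg(z-R_j)|<\pi/3\}$. We apply the contraction of Step 2 along the segments from $z=R_j$. The value at the vertex is that of $Z_j$ for the sector containing the negative axis, and $0$ for the others.
- The image of a wide sector lies in $\{\operatorname{dist}(z,[0,\infty))>R_j\}$. We apply the same contraction along horizontal half-lines coming from $\operatorname{Re}z=-\infty$, without the first term of (4.3).

By uniqueness, these solutions agree with $Z_j$ on both real half-axes. We have thus extended $Z_j$ to a piecewise holomorphic function of size $O(\mu_j)$.

Orient the rays away from $0$, and let $J_j$ be the value on the left of a ray minus the value on its right. This jump solves (4.2) with $F=0$, so (4.8) gives

$$
\|J_j(t)\|\le C\mu_je^{-(|z|-5R_j)},\qquad t\in\Gamma,\ |t|\le\delta_j.\tag{4.9}
$$

**Step 4. The jumps determine the Fourier transform.** Set

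$$
\mathcal C_j(t)=\frac1{2\pi i}\sum_\Gamma\int_{\Gamma\cap\{|\zeta|\le\delta_j\}}\frac{\ell J_j(\zeta)}{\zeta-t}\,d\zeta,\qquad\mathcal C=\sum_j\mathcal C_j.
$$

Adding Cauchy's formulas for all the sectors, we get

$$
\ell Z_j(t)-\mathcal C_j(t)=\frac1{2\pi i}\oint_{|\zeta|=\delta_j}\frac{\ell Z_j(\zeta)}{\zeta-t}\,d\zeta,\qquad|t|<\delta_j.
$$

The difference is therefore holomorphic and $O(\mu_j)$ for $|t|\le\delta_j/2$. On discs of radius $c\delta_j$ about the real points with $|t|\ge\delta_j/4$ near $\operatorname{supp}\chi$, each of the two terms has these properties. By (G), $f-\mathcal C$ is Gevrey of order less than $2$ near $\operatorname{supp}\chi$.

The same bounds give $|\mathcal C_j(t)|\le C\mu_j/(1+|t|)$ on $\mathbb R\setminus\{0\}$, so the series defining $\mathcal C$ converges in $L^2(\mathbb R)$. Moreover, $\mathcal C$ is holomorphic and $O(1/|t|)$ for $|t|\ge2\delta_0$. We may assume $\chi=1$ on $[-3\delta_0,3\delta_0]$. Then

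$$
\|\partial_t^l((1-\chi)\mathcal C)\|_{L^1}\le C^{l+1}l!^s,\qquad l\ge1.
$$

Consequently $\widehat{\chi f}-\hat{\mathcal C}$ is negligible. By residues,

$$
\hat{\mathcal C}(\omega)=\sum_j\ \sum_{\Gamma\subset\{\operatorname{Im}\zeta<0\}}\ \int_{\Gamma\cap\{|\zeta|\le\delta_j\}}\ell J_j(\zeta)e^{-i\omega\zeta}\,d\zeta,\qquad\omega>0.\tag{4.10}
$$

**Step 5. Tangential collisions.** If $m\ge2$, then $\nu\ge3$. Treating $|\zeta|\le\delta_j/2$ and $|\zeta|\ge\delta_j/2$ separately in (4.9), we obtain, for every $M>0$,

$$
\|J_j(\zeta)\|\le C_M\,\mu_je^{2M/\delta_j}e^{-M/|\zeta|}.
$$

In (4.10) we have $|e^{-i\omega\zeta}|\le e^{-c\omega|\zeta|}$, and $M/|\zeta|+c\omega|\zeta|\ge2\sqrt{cM\omega}$. Item 2 follows from (4.7).

**Step 6. Transversal collisions.** If $m=1$, the only ray in (4.10) is $\zeta=\sigma e^{-3\pi i/4}$, $\sigma>0$. Let $\Gamma_0=\{0<\sigma\le\sigma_0\}$ be the segment of this ray, and $\Phi_n$ the solutions, given by Lemma A.1. Define

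$$
I_n(\omega)=\int_{\Gamma_0}\ell\Phi_n(\zeta)e^{-i\omega\zeta}\,d\zeta.
$$

We have $\theta=-1/(P_k^2t)+\beta\log t+\text{const}+o(1)$ with $\beta\in\mathbb R$. Hence the integrand is a nonzero constant times

$$
\sigma^{-3/2-\beta\lambda_n}\exp\left(-e^{-i\pi/4}\Big(\frac{r_n^2}{4\sigma}+\omega\sigma\Big)\right)\big(1+o(1)\big),
$$

where the last factor is bounded, independent of $\omega$, and tends to $1$ as $\sigma\to0$.

After the substitution $\sigma=r_n\tau/(2\sqrt\omega)$, the exponent is $-\frac12e^{-i\pi/4}r_n\sqrt\omega\,(\tau+\tau^{-1})$. It has a nondegenerate critical point at $\tau=1$, where its real part attains the strict maximum $-r_n\rho(\omega)$. Laplace's method gives (4.5).

By Lemma A.1, $J_j=\sum_{n\le N}\alpha_{j,n}\Phi_n+\tilde J_j$, with

$$
|\alpha_{j,n}|\le C\mu_je^{C/\delta_j},\qquad\|\tilde J_j\|\le C\mu_je^{C/\delta_j}\,\sigma^{-C}\exp\Big(-\frac{r_{N+1}^2}{4\sqrt2\,\sigma}\Big).
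$$

For $r<r_{N+1}$, the contribution of $\tilde J_j$ to (4.10) is $O(\mu_je^{C/\delta_j}e^{-r\rho})$. The part of $I_n$ coming from $\delta_j\le\sigma\le\sigma_0$ is at most

$$
Ce^{-\omega\delta_j/\sqrt2}\le Ce^{C/\delta_j}e^{-r\rho}.
$$

Summing with (4.7), we obtain (4.6) with $S_{k,n}(w)=\sum_j\alpha_{j,n}$.

By (4.5), the coefficients in (4.6) are uniquely determined by $\chi f$. They are therefore linear in $w$ and independent of $N$ and $\delta_0$. By item 1, they do not depend on $\chi$. ∎

### 4.3 Prescribing the coefficients

We now show that the $S_{k,n}$ take arbitrary complex values on real signals.

**Proposition 4.3** (Independence). *Let $m_k=1$, let $V$ be a small neighbourhood of the $k$-th collision, and let $\alpha_1,\dots,\alpha_N\in\mathbb C$. There is $w=(0,w_2)\in\mathcal W_c$ with $S_{k,n}(w)=\alpha_n$ for $n\le N$, whose inner solution vanishes for $t$ outside a compact subset of $V$. In particular, $S_{k',n}(w)=0$ for $k'\ne k$.*

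*Proof.* **Step 1. Choice of the flux.** Put

$$
\Phi=\sum_{n\le N}\alpha_n\Phi_n,\qquad\mathcal C(t)=\frac1{2\pi i}\int_{\Gamma_0}\frac{\ell\Phi(\zeta)}{\zeta-t}\,d\zeta,\qquad f=2\chi\operatorname{Re}\mathcal C,
$$

where $\chi$ is a cut-off supported in $V$ and equal to $1$ near $0$. As in (4.10), $\hat{\mathcal C}=\sum\alpha_nI_n$ for $\omega>0$, while $\hat{\mathcal C}=0$ for $\omega<0$. The Fourier transform of $(1-\chi)\mathcal C$ is again negligible. Hence $\hat f-\sum\alpha_nI_n$ is negligible as $\omega\to+\infty$. It remains to show that $f$ is the flux of a signal.

Apply Step 2 of the previous proof in $\{|\arg(z-z_0)|<\pi/3\}$, with the vertex $z_0$ far out on the image of $\Gamma_0$. Together with (4.8), it shows that $\Phi$ is holomorphic and $O(|t|)$ in a small sector around $\Gamma_0$ near $0$.

We may therefore rotate the initial part of the contour slightly in either direction. Near $0$, this continues $\mathcal C$ to a bounded holomorphic function on a sector of opening greater than $2\pi$. Its two determinations near $\Gamma_0$ differ by $\ell\Phi$.

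**Step 2. A sideways series.** Define

$$
KZ(t,\xi)=\int_0^\xi(\xi-\xi')\big[(g^2\partial_t-B)Z\big](t,\xi')\,d\xi',\qquad\mathcal Z[\varphi]=\sum_{l\ge0}K^l\big(\xi\varphi(t)\big).
$$

Fix a point $t$ and $s'\in\{1,s\}$. The seminorms $|\varphi|_\varrho=\sum_p\varrho^p|\varphi^{(p)}(t)|/p!^{s'}$ are submultiplicative, and

$$
|\varphi'|_{\varrho'}\le C\varrho^{-1}(1-\varrho'/\varrho)^{-s'}|\varphi|_\varrho,\qquad\varrho'<\varrho.
$$

Reducing a small radius $\varrho$ to $\varrho/2$ in $l$ equal steps, we find

$$
\sup_\xi|K^lZ|_{\varrho/2}\le\frac{\big(Cl^{s'}|g^2|_\varrho/\varrho+C\big)^l}{(2l)!}\,\sup_\xi|Z|_\varrho.\tag{4.11}
$$

Since $s'<2$, the series converges. Its sum satisfies

$$
g^2\mathcal Z_t-\mathcal Z_{\xi\xi}=B\mathcal Z,\qquad\mathcal Z(t,0)=0,\qquad\mathcal Z_\xi(t,0)=\varphi.
$$

Taking $s'=s$, we see that $\mathcal Z[f]$ is Gevrey of order $s$ for real $t\ne0$. It vanishes outside $\operatorname{supp}\chi$ and equals $2\operatorname{Re}\mathcal Z[\mathcal C]$ near $0$.

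**Step 3. Regularity at the collision.** Take $s'=1$ and $\varrho=c|t|$. Then $|g^2|_\varrho/\varrho$ is bounded, so (4.11) shows that $\mathcal Z[\mathcal C]$ is bounded and holomorphic on a sector of opening greater than $2\pi$. Its two determinations differ by $\mathcal Z[\ell\Phi]$.

Now $\Phi=\xi\,\ell\Phi+K\Phi$, and $K^l\Phi\to0$ by (4.11). Thus $\mathcal Z[\ell\Phi]=\Phi$, which vanishes at $\xi=1$. It follows that $\mathcal Z[\mathcal C](\cdot,1)$ is single-valued and bounded on a punctured disc, and hence holomorphic at $0$.

Therefore $w_2=H(\cdot,1)\mathcal Z[f](\cdot,1)$ is Gevrey of order $s$ everywhere, and it vanishes at the collision. By (4.1), the inner solution of $(0,w_2)$ is $H\mathcal Z[f]$, whose flux is $f$. ∎

## 5 Tracking controllability on colliding targets

The assumptions of Section 1 remain in force: the coefficients and trajectories are analytic, and the targets are distinct at $t=0$ and $t=T$. We write $N_k=\lfloor P_k/2\pi\rfloor$. Note that $N_k=0$ when $m_k\ge2$.

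### 5.1 Exact tracking

**Theorem 5.1** (The speed limit). *Let $s\in(1,2)$.*

1. *A signal $w\in\mathcal W$ is trackable if and only if it is compatible and*
$$S_{k,n}(w)=0\qquad\text{for all }k\text{ and }1\le n\le N_k.\tag{5.1}$$
2. *The trackable signals have codimension $\sum_k(m_k+2N_k)$ in $\mathcal W$. In particular, every compatible signal is trackable if and only if $P_k<2\pi$ for all $k$.*
3. *If no $P_k$ is a positive integer multiple of $2\pi$, then every $w\in\mathcal W$ that satisfies (1.2) with $L^2$ controls is trackable.*

*Proof.* **Step 1. Sufficiency.** Let $w\in\mathcal W_c$ satisfy (5.1). Fix $t_*\in[0,T]$, use the normal form at $t_*$, and take a cut-off $\chi$ with small support that equals $1$ near $t_*$. By Proposition 4.2, there is $r>1$ such that

$$
\|\chi w_1\|_r+\|\chi f\|_r<\infty.
$$

At a transversal collision, this uses $r_{N_k+1}>1$. Since $d(t_*)\le1$, Lemma 3.1 gives a smooth solution on the whole spatial interval for $t$ near $t_*$. On the first trajectory it has the Cauchy data of the inner solution.

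Return to the original variables. By Holmgren's theorem, these local solutions agree on overlaps, vanish for $t<0$, and coincide with the inner solution away from the collisions. They therefore define a smooth solution of (1.1). It satisfies (1.2) away from the collisions, and by continuity also at them. Its boundary values are the required controls.

**Step 2. Necessity.** Suppose that $y$ satisfies (1.2). Then $w$ is compatible, and $y|_\Sigma$ is its inner solution. Fix a transversal collision and use the normal form there.

If the controls are smooth and flat at $0$, Lemma 3.2 with $r=1$ and $\phi=w_1$ gives

$$
\widehat{\chi f}(\omega)=O(\omega^{-j}e^{-\rho(\omega)})\qquad\text{for every }j.
$$

By (4.5) and (4.6), the first nonzero coefficient $S_{k,n}(w)$, if there is one, must have $r_n>1$. This is (5.1), and item 1 is proved.

If the controls are only in $L^2$, Remark 2.2 allows us to apply Lemma 3.2 with every $r<1$. Thus $S_{k,n}(w)=0$ whenever $r_n<1$. Under the assumption of item 3, no $r_n$ equals $1$, so (5.1) holds again.

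**Step 3. The codimension.** The conditions (1.3) are independent, so $\mathcal W_c$ has codimension $\sum_km_k$ in $\mathcal W$. By Proposition 4.3, the real-linear map

$$
\mathcal W_c\longrightarrow\prod_k\mathbb C^{N_k},\qquad w\longmapsto\big(S_{k,n}(w)\big)_{k,n},
$$

is onto. Its kernel is the space of trackable signals, which proves item 2. ∎

### 5.2 The cost of approximate tracking

Let $\operatorname{Cost}(w,\varepsilon)$ be the infimum of $\|(v_0,v_L)\|_{(L^2(0,T))^2}$ over the controls for which

$$
\|y(\cdot,h_1(\cdot))-w_1\|_{L^2(0,T)}+\|y(\cdot,h_2(\cdot))-w_2\|_{L^2(0,T)}\le\varepsilon.
$$

**Theorem 5.2** (Sharp cost exponent). *For $w\in\mathcal W_c$, define*

$$
r_*=\min\Big(\{1\}\cup\Big\{\frac{2\pi n}{P_k}:\ 1\le n\le N_k,\ S_{k,n}(w)\ne0\Big\}\Big).
$$

*Then*

$$
\lim_{\varepsilon\to0}\frac{\log(1+\operatorname{Cost}(w,\varepsilon))}{\log(1/\varepsilon)}=\frac1{r_*}-1.
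$$

*In particular, if $P=\max_kP_k>2\pi$, then $\operatorname{Cost}(w,\varepsilon)=\varepsilon^{-(P/2\pi-1)+o(1)}$ for all $w\in\mathcal W_c$ outside a subspace of codimension $2$.*

*Proof.* **Step 1. Upper bound.** Fix a small $\eta>0$. By Proposition 4.3 and Theorem 5.1, we can write

$$
w=w^0+\sum_{k:\,N_k\ge1}w^k,
$$

where $w^0$ is trackable and $w^k=(0,w_2^k)$ satisfies $S_{k,n}(w^k)=S_{k,n}(w)$ for $n\le N_k$. We take the inner solution of $w^k$ supported in an interval $V$ so small that, in the normal form at $t_k$,

$$
|g|<\eta/2,\qquad d<d(t_k)+\eta/2\qquad\text{on }V.
$$

It suffices to treat each $w^k$. Its flux $f$ satisfies $\|f\|_{r_*-\eta}<\infty$ by (4.6). Let $\chi$ be a cut-off supported in $V$ and equal to $1$ on $\operatorname{supp}f$. For $\Omega>0$, let $f_\Omega$ be $\chi$ times the inverse Fourier transform of $1_{[-\Omega,\Omega]}\hat f$. By (2.1),

$$
\|f_\Omega\|_{1+\eta}\le Ce^{(1-r_*+2\eta)\rho(\Omega)},\qquad\|f-f_\Omega\|_\eta\le Ce^{-(r_*-2\eta)\rho(\Omega)}.
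$$

Apply Lemma 3.1 to the data $(0,f_\Omega)$ on $\overline V\times[-d(t_k)-\eta/2,1]$. By Holmgren's theorem, the solution vanishes for $t\notin\operatorname{supp}\chi$. Extended by zero in time, it gives a solution of (1.1) with controls of size $O(e^{(1-r_*+2\eta)\rho(\Omega)})$.

Next apply Lemma 3.1 to $(0,f-f_\Omega)$ on $\overline V\times[-\eta/2,\eta/2]$. This rectangle contains both targets, so the tracking error is $O(e^{-(r_*-2\eta)\rho(\Omega)})$. The upper limit in the theorem is therefore at most $(1-r_*+2\eta)/(r_*-2\eta)$, and we let $\eta\to0$.

**Step 2. Lower bound.** We may assume $r_*<1$. Use the normal form at a collision where $r_*$ is attained, and let $f$ now be the flux of $w$. Suppose that, for some $\alpha>0$ and along a sequence $\varepsilon\to0$, controls of norm at most $\varepsilon^{-\alpha}$ achieve error at most $\varepsilon$. Let $u$ be the corresponding state, and fix a small $\eta>0$.

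By Remark 2.2, the tracking error is $O(\varepsilon^{-\alpha})$ in every $C^p$ norm. Interpolating between its $L^2$ norm and a sufficiently high one of these norms, we find that it is $O(\varepsilon^{1-\eta})$ in each fixed $C^p$ norm. It is also flat at $t=0$ and satisfies (1.3). Lemma 4.1 gives

$$
\sup|u_x(\cdot,0)-f|\le C\varepsilon^{1-\eta}.
$$

Combine this with (4.5), (4.6) and Lemma 3.2 for $r=1-\eta$ and $\phi=w_1$. For large $\omega$, we obtain

$$
e^{-(r_*+\eta)\rho(\omega)}\le|\widehat{\chi f}(\omega)|\le C\varepsilon^{-\alpha}e^{-(1-\eta)\rho(\omega)}+C\varepsilon^{1-\eta}.
$$

Choose $\omega$ so that the left-hand side equals $\varepsilon^{1-2\eta}$. The last term can then be absorbed, and letting $\varepsilon\to0$ gives

$$
\alpha\ge(1-2\eta)\Big(\frac{1-\eta}{r_*+\eta}-1\Big).
$$

Letting $\eta\to0$, we conclude that $\alpha\ge1/r_*-1$.

For the last assertion, choose $k$ with $P_k=P$. Then $r_*=2\pi/P$ outside $\ker S_{k,1}$, and this kernel has codimension $2$ by Proposition 4.3. ∎

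**Remark 5.3.** The space $\mathcal W_c$ is dense in $(L^2(0,T))^2$. Theorem 5.2 therefore shows that the approximate controllability proved in [ABM26, Theorem 4.2] persists through collisions of any speed.

## 6 Open problems and possible extensions

- **Critical speeds.** When $P_k$ is a positive integer multiple of $2\pi$, Theorem 5.1 gives the codimension only for smooth controls. For $L^2$ controls, the answer should involve the exponent $\gamma_n$ in (4.5), which depends on the acceleration of the targets.
- **Non-analytic trajectories.** The number $P_k$ makes sense for $C^1$ trajectories, but our proof uses complex times. We do not know whether (1.4) remains valid for Gevrey trajectories.
- **Higher dimensions.** An analogue of a collision is a closed target surface that shrinks to a point. If it shrinks homothetically at constant speed, the Appell transform suggests that the Dirichlet spectrum of the enclosed shape replaces the numbers $\pi^2n^2$. The corresponding codimension formula is open.

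## References

[ABM26] J. Apraiz, J. A. Bárcena-Petisco and J. Muñoz-Matute. Tracking controllability on moving targets for parabolic equations. arXiv:2603.28449, 2026.

[Bal00] W. Balser. *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer, 2000.

[BZ25] J. A. Bárcena-Petisco and E. Zuazua. Tracking controllability for the heat equation. *IEEE Trans. Automat. Control* 70, 2025. arXiv:2310.00314.

[CL55] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[DL25] L. Davron and P. Lissy. Exact output tracking for the one-dimensional heat equation and applications to the interpolation problem in Gevrey classes of order 2. arXiv:2511.07326, 2025.

[Hör83] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[Kon66] V. A. Kondrat'ev. Boundary value problems for parabolic equations in closed domains. *Trudy Moskov. Mat. Obšč.* 15, 1966.

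[LMR00] B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. *Internat. J. Robust Nonlinear Control* 10, 2000.

[LW26] Y. Liu and W. Wu. Sharp trackable spaces and profiles for exact output tracking of Grushin-type parabolic equations. arXiv:2612.48336.

[MP16] S. Michalik and B. Podhajecka. The Stokes phenomenon for certain partial differential equations with meromorphic initial data. arXiv:1603.04209, 2016.

[Wid75] D. V. Widder. *The Heat Equation*. Academic Press, 1975.
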